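\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\topn}{\operatorname{top}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\bz}{\mathbf 0}
\newcommand{\bo}{\mathbf 1}
\newcommand{\br}{\mathbf r}

\title{The mixing exponent of the hardcore Glauber dynamics\\ in bounded-treewidth graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eppstein and Frishberg proved that the hardcore Glauber dynamics mixes in time $n^{O(t)}$ on $n$-vertex graphs of treewidth $t$ for every fixed fugacity $\lambda>0$. Chen sharpened this to $n^{O(1+t\log(1+\lambda))}$. We determine the leading term of the exponent. The mixing time is always $O(n^{\frac{t+1}{3}\log_2(1+\lambda)+10})$, and the constant $1/3$ cannot be lowered, even for bipartite graphs of bounded degree. For uniformly random independent sets the worst-case exponent is therefore $t/3+o(t)$, where the original analysis gave $2t+9$. For forests we also obtain the asymptotic exponent as $\lambda\to\infty$. The lower bound rules out a mixing time that is fixed-parameter tractable in treewidth and degree, answering a question of Eppstein and Frishberg. The upper bound uses canonical paths that traverse a tree decomposition in an order chosen separately for each pair of states.
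\end{abstract}

\section{Introduction}

The \emph{hardcore model} on a graph gives each independent set $I$ a probability proportional to $\lambda^{|I|}$, where $\lambda>0$ is the \emph{fugacity}. Its \emph{Glauber dynamics} is the Markov chain that repeatedly resamples the state of one random vertex. On general graphs this chain can need exponential time to converge. Eppstein and Frishberg~\cite{EF} showed that on graphs of treewidth $t$ it needs only $n^{O(t)}$ steps, for every fixed $\lambda$, and asked whether the treewidth and degree can be removed from the exponent. Throughout, $\log$ has base two and
\[
L=t\log(1+\lambda),\qquad \hat\lambda=\max\{\lambda,1/\lambda\}.
\]

\subsection{Our contribution}

We show that the worst-case exponent is asymptotic to $L/3$ as $t$ grows. This needs both a better upper bound and a matching construction.

The explicit exponent in~\cite{EF} is $2(t+2)(1+\log\hat\lambda)+5$. The best later bound that we know of is Chen's exponent $O(1+L)$~\cite{Chen}. Both come from recursion on balanced separators. Paying a factor $1+\lambda$ for each of $t$ separator vertices, at each of $\log n$ levels, gives the leading term $L$. We prove that one third of this is enough, and that one third is necessary.

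\subsection{Main results}

\begin{theorem}\label{thm:upper}
Let $t\ge1$ and $\lambda>0$. Put $a=t$ if $t\le2$ and $a=t+1$ otherwise, and let
\[
\gamma=\frac a3\log(1+\lambda).
\]
On every $n$-vertex graph of treewidth at most $t$, the hardcore Glauber dynamics has mixing time
\[
\tau(\varepsilon)=O\Bigl(t\,(1+\lambda)^{3t+3}\;n^{\gamma+9}\,\bigl(n\ln(1+\hat\lambda)+\ln(1/\varepsilon)\bigr)\Bigr),
\]
with an absolute implied constant. In particular, $\tau(1/4)=O(n^{\gamma+10})$ for fixed $t$ and $\lambda$.
\end{theorem}

The exponent $\gamma+10$ is smaller than that of~\cite{EF} for all $t$ and $\lambda$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $t\ge1$ and $\lambda>0$ there is a $\Delta$ such that, for every sufficiently large $n$, some bipartite $n$-vertex graph of treewidth at most $t$ and maximum degree at most $\Delta$ has
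\[
\tau(1/4)=\Omega\bigl(n^{L/3-CL^{2/3}}\bigr).
\]
The implied constant depends on $t$ and $\lambda$.
\end{theorem}

Let $\mu(t,\lambda)$ be the infimum of all $c$ such that the mixing time is $O(n^c)$ on graphs of treewidth at most $t$. The two theorems immediately give the following.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item For fixed $\lambda$ and $t\to\infty$, we have $\mu(t,\lambda)=(\frac13+o(1))\,t\log(1+\lambda)$.
\item The same formula holds for $t\in\{1,2\}$ and $\lambda\to\infty$.
\item There is no $\lambda>0$ for which the mixing time is at most $f(t,\Delta)\,n^{c}$ on all graphs of treewidth $t$ and maximum degree $\Delta$, with $f$ an arbitrary function and $c$ a constant.
\end{enumerate}
\end{corollary}

\subsection{The framework: paths with an adaptive ordering}

To move from an independent set $I$ to another one $J$, we switch the nodes of a tree decomposition from $I$ to $J$ one at a time. Each tree edge with exactly one switched end contributes to the congestion. Our first observation is that the two ways of cutting an edge \emph{share} one budget of $(1+\lambda)^a$. The pair $(I,J)$ decides how the budget is divided, and we may choose the order of the nodes after seeing the pair.

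This leads to an extremal problem. Take an $n$-node tree of maximum degree three. Each edge has two directed costs that sum to one, and the nodes carry real weights that sum to zero. We want an ordering in which, for every prefix, the weight of the prefix plus the cost of the edges leaving it is small. We prove that $\log_8 n+O(1)$ is always achievable. The base $8$ is the source of the factor $1/3$.

For the lower bound we glue many copies of a binary tree along their leaves. A recursive threshold function of the leaves defines a cut in the state space. We choose the threshold by its expansion in base $-2$, so that a state on the cut needs almost one defect per level in every copy.

\subsection{Prior work on the hardcore model}

Besides~\cite{EF,Chen}, the closest upper bounds use linear layouts. Berger, Kenyon, Mossel, and Peres~\cite{BKMP} bounded relaxation times by canonical paths that follow a fixed ordering of small cutwidth. Marin~\cite{Marin} proved the bound $(2\hat\lambda)^{2p+4}n^{O(1)}$ for graphs of pathwidth $p$, which gives another proof of the $n^{O(t)}$ bound. Dyer, Greenhill, and M\"uller~\cite{DGM} let the path from $I$ to $J$ follow a path decomposition of their symmetric difference, so their ordering already depends on the pair. Ours also depends on conditional probabilities of $I$ and $J$, and on the direction in which an edge is cut.

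The closest lower bound is due to Restrepo, \v{S}tefankovi\v{c}, Vera, Vigoda, and Yang~\cite{RSVVY}, who proved a polynomial slowdown on regular trees with suitable boundary conditions. We take three ideas from them: the weights of the broadcast model, the level-by-level approximation of those weights, and the use of the sensitivity of a reconstruction rule to bound conductance. Recursive majority was used for the last purpose in~\cite{BKMP}. For binary trees and large $\lambda$, the formula in~\cite[Theorem~7]{RSVVY} gives the exponent $\frac16\log\lambda-O(1)$, half of the worst-case value for trees. Signed binary expansions are a known tool for isoperimetry in binary trees; see Chandran, Das, and Ruskey~\cite{CDR}.

\subsection{Paper organization}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:order} solves the ordering problem, and Section~\ref{sec:paths} derives Theorem~\ref{thm:upper} from it. Section~\ref{sec:lower} gives the construction for Theorem~\ref{thm:lower}. Appendix~\ref{app:disc} discusses what remains open, Appendix~\ref{app:param} chooses the parameters of the construction, and Appendix~\ref{app:details} proves two elementary lemmas.

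\section{Preliminaries}\label{sec:prelim}

\subsection{Glauber dynamics}

Let $G=(V,E)$ have $n$ vertices. The hardcore distribution is $\pi(I)=\lambda^{|I|}/Z$, where $Z$ is the sum of $\lambda^{|I|}$ over all independent sets. The members of $I$ are \emph{occupied} and the other vertices are \emph{empty}. We will also use the model in which each vertex has its own fugacity.

A step of the dynamics picks $u\in V$ uniformly. If a neighbor of $u$ is occupied, nothing changes. Otherwise $u$ becomes occupied with probability $\lambda/(1+\lambda)$ and empty with probability $1/(1+\lambda)$. The transition matrix $P$ is reversible with respect to $\pi$. It is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. Write $Q(W,W')=\pi(W)P(W,W')$. For $u\in W$,
\begin{equation}\label{eq:Q}
Q(W,W-u)=Q(W-u,W)=\frac{\pi(W)}{n(1+\lambda)}.
\end{equation}
The least stationary probability satisfies $\pi_{\min}\ge(1+\hat\lambda)^{-n}$.

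\subsection{Mixing time}

The mixing time $\tau(\varepsilon)$ is the least number of steps after which the chain is within total variation distance $\varepsilon$ of $\pi$, from every starting state. We use two standard bounds.

\begin{lemma}[Canonical paths~\cite{Sinclair}]\label{lem:sinclair}
Suppose each ordered pair of states $(I,J)$ is assigned a path of at most $\ell$ transitions from $I$ to $J$. Suppose that for each transition $e$, the sum of $\pi(I)\pi(J)$ over the paths using $e$ is at most $\rho\,Q(e)$. Then $\tau(\varepsilon)\le\lceil\rho\ell\ln(1/(\varepsilon\pi_{\min}))\rceil$.
\end{lemma}

\begin{lemma}[Bottleneck bound~{\cite[Chapter~7]{LP}}]\label{lem:bottleneck}
For every partition of the state space into nonempty sets $\Omega_0,\Omega_1$,
\[
\tau(1/4)\ge\frac{\min\{\pi(\Omega_0),\pi(\Omega_1)\}}{4\,Q(\Omega_0,\Omega_1)}.
\]
\end{lemma}

\subsection{Treewidth}

A \emph{tree decomposition} of $G$ is a tree $T$ with a \emph{bag} $B_x\subseteq V$ at each node $x$. For each vertex $u$, the nodes whose bags contain $u$ must form a nonempty subtree $T_u$, and $T_u$ must meet $T_w$ whenever $uw\in E$. The \emph{treewidth} is the least $t$ for which there is a decomposition with all bags of size at most $t+1$. The following routine normalization is proved in Appendix~\ref{app:details}.

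\begin{lemma}\label{lem:decomp}
Let $G$ have treewidth at most $t$, and let $a$ be as in Theorem~\ref{thm:upper}. Then $G$ has a tree decomposition with at most $3n$ nodes and maximum degree at most three, in which bags have size at most $t+1$ and adjacent bags share at most $a$ vertices.
\end{lemma}

\section{Upper bound: ordering the nodes of a tree}\label{sec:order}

In this section $T$ is a tree of maximum degree at most three. We identify a tree with its node set. Write $\|T\|=\max\{1,|E(T)|\}$, and let $\partial A$ be the set of edges with exactly one end in $A\subseteq T$.

\subsection{Load functions}

It is convenient to state the ordering problem multiplicatively.

\begin{definition}
A \emph{load function} on $T$ is a function of the form
\[
F(A)=c\cdot 8^{|\partial A|/2}\prod_{x\in A}h_x\qquad(A\subseteq T),
\]
where $c$ and all $h_x$ are positive reals.
\end{definition}

Four facts follow directly from the formula.
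\begin{itemize}
\item[(F1)] If $U$ is a subtree and $A_0\subseteq T\setminus U$, then $A\mapsto F(A_0\cup A)$ is a load function on $U$. Edges leaving $U$ only change the constants $c$ and $h_x$.
\item[(F2)] The function $A\mapsto F(T\setminus A)$ is a load function.
\item[(F3)] If $U$ is one side of an edge, then $F(U)F(T\setminus U)=8F(\emptyset)F(T)$.
\item[(F4)] If $T-v$ has three components $T_1,T_2,T_3$, then $F(T_1+v)F(T)=F(T\setminus T_2)F(T\setminus T_3)$.
\end{itemize}

\subsection{A potential function}

Our induction bounds the largest load along an ordering in terms of the first and last loads. The potential is their sum, increased slightly when they are close:
\[
M(x,y)=\max\left\{x+y,\ \frac{4x^{2/3}y^{1/3}+2x^{1/3}y^{2/3}}{3},\ \frac{2x^{2/3}y^{1/3}+4x^{1/3}y^{2/3}}{3}\right\}.
\]
The function $M$ is symmetric, increasing in each argument, and homogeneous of degree one.

\begin{lemma}\label{lem:M}
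For all $x,y>0$ we have $x+y\le M(x,y)\le\frac{10}{9}(x+y)$. Moreover, let $\alpha,\beta,X,Y>0$ satisfy $XY=8\alpha\beta$. Then
\begin{equation}\label{eq:two}
\frac1{M(\alpha,X)}+\frac1{M(\alpha,Y)}\ge\frac1{M(\alpha,\beta)}.
\end{equation}
If also $X\ge Y$, and $X'=\min\{X,Y^2/\beta\}$, then
\begin{equation}\label{eq:three}
\frac1{M(X,Y)}+\frac2{M(X',Y)}\ge\frac1{M(\alpha,\beta)}.
\end{equation}
\end{lemma}

We defer the proof to Appendix~\ref{app:details}. With $x+y$ in place of $M$, inequality~\eqref{eq:two} reduces to the fact that three positive numbers with product $8$ have sum at least $6$. The other two terms in $M$ are there to make~\eqref{eq:three} true.

\subsection{The ordering lemma}

A \emph{step} of an ordering of $T$ is a pair $(A,x)$ in which $A$ is the set of nodes preceding $x$. Since the ordering will depend on the pair of states, we must also limit the number of steps that can ever occur.

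\begin{lemma}\label{lem:order}
There is a family $\cF(T)$ of at most $4\|T\|^7$ pairs $(A,x)$, depending only on $T$, with the following property. For every load function $F$ there is an ordering of $T$ whose steps all lie in $\cF(T)$ and whose prefixes $A$ all satisfy
\[
F(A)\le2\,\|T\|\,M\bigl(F(\emptyset),F(T)\bigr).
\]
\end{lemma}

\begin{proof}
We use induction on $m=|E(T)|$. Put $\alpha=F(\emptyset)$ and $\beta=F(T)$, and scale $F$ so that $M(\alpha,\beta)=1$. If $m\le1$, let $\cF(T)$ contain all possible steps; there are at most four. The case $m=0$ is immediate. If $m=1$, then by (F3) one of the two singletons has load at most $\sqrt{8\alpha\beta}\le2(\alpha+\beta)\le 2$, and we put that node first. Now let $m\ge2$.

\medskip\noindent\emph{Plans.}
Fix a centroid $v$ of $T$. The components $T_i$ of $T-v$ have $m_i\le(m+1)/2$ nodes, and $\sum_i m_i=m$. Put $p_i=m_i/m$, numbered in nonincreasing order. A \emph{plan} is one of the following ordered partitions of $T$ into subtrees.
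\begin{itemize}
\item If $p_1\ge1/2$, the plans are $(T_1,T\setminus T_1)$ and its reverse. Both parts have $\|\cdot\|\le m/2$.
\item If $p_1<1/2$, there are three components, and $p_1\ge1/3$, $p_2\ge1/4$. For each $i$ with $p_i\ge1/5$, the partition $(T_i,T\setminus T_i)$ and its reverse are plans. So is every ordering of $T_1,T_2,T_3$ with $v$ added to any one of the three parts. Here $\|T_i\|\le\|T_i+v\|=p_im$ and $\|T\setminus T_i\|=(1-p_i)m$.
\end{itemize}
Every part has fewer than $m$ edges. For a plan $(U_1,\dots,U_k)$ put $F_j=F(U_1\cup\dots\cup U_j)$, with $F_0=\alpha$. Call the plan \emph{feasible} if
\[
\|U_j\|\,M(F_{j-1},F_j)\le m\qquad\text{for all }j.
\]
Given a feasible plan, order each part by (F1) and induction, and concatenate the orderings. Every prefix then has load at most $2m$, as required.

\medskip\noindent\emph{Counting steps.}
Let $\cF(T)$ consist of all pairs $(A_0\cup A,x)$ such that $U$ is a part of some plan, $A_0$ is the union of the earlier parts, and $(A,x)\in\cF(U)$. It suffices to show that the sum of $(\|U\|/m)^7$ over the distinct pairs $(A_0,U)$ is at most one. If $p_1\ge1/2$, the sum is at most $4\cdot2^{-7}$. Otherwise $U=T_i$ occurs with at most six sets $A_0$, the part $T_i+v$ with at most four, and $T\setminus T_i$ with at most two. As $\sum_ip_i^7\le2^{-6}$, the sum is at most
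\[
10\cdot2^{-6}+2\bigl((2/3)^7+(3/4)^7+(4/5)^7\bigr)<0.96.
\]

It remains to find a feasible plan. Suppose there is none, and put $X_i=F(T_i)$ and $Y_i=F(T\setminus T_i)$. By (F3), $X_iY_i=8\alpha\beta$.

\medskip\noindent\emph{Two-part plans.}
Suppose $(T_i,T\setminus T_i)$ is a plan, and let $p=\min\{p_i,1/2\}$. Consider the four inequalities
\begin{align*}
&\text{(i) } p\,M(\alpha,X_i)\le1, &&\text{(ii) } (1-p)M(\alpha,Y_i)\le1,\\
&\text{(iii) } p\,M(Y_i,\beta)\le1, &&\text{(iv) } (1-p)M(X_i,\beta)\le1.
\end{align*}
By~\eqref{eq:two}, (i) or (ii) holds. By~\eqref{eq:two} with $\alpha$ and $\beta$ exchanged, (iii) or (iv) holds. The pair (i), (iv) would make the plan feasible, and the pair (ii), (iii) would make its reverse feasible. The pair (ii), (iv) is also impossible: since $p\le1-p$, it implies (i) when $X_i\le Y_i$ and (iii) when $Y_i\le X_i$. So (i) and (iii) hold. When $p=1/2$, the same argument with the two sides exchanged excludes this last pair too. We conclude that $p_1<1/2$, and that
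\begin{equation}\label{eq:ends}
p_iM(\alpha,X_i)\le1\quad\text{and}\quad p_iM(Y_i,\beta)\le1\qquad\text{whenever }p_i\ge1/5.
\end{equation}

\medskip\noindent\emph{Three-part plans when $p_3<1/5$.}
Now $p_1+p_2>4/5$ and $p_2\le p_1<1/2$, so $1/p_1+1/p_2\le2+10/3=16/3$. By~\eqref{eq:ends}, $X_1\le1/p_1-\alpha$ and $Y_2\le1/p_2-\beta$. Since $\alpha+\beta\ge9/10$,
\[
M(X_1,Y_2)\le\frac{10}9\Bigl(\frac{16}3-\frac9{10}\Bigr)<5<\frac1{p_3}.
\]
The plan $(T_1,T_3+v,T_2)$ has successive loads $\alpha,X_1,Y_2,\beta$. It is therefore feasible, a contradiction.

\medskip\noindent\emph{Three-part plans when $p_3\ge1/5$.}
Now~\eqref{eq:ends} holds for all three components. Renumber them so that $X_1\le X_2\le X_3$, and hence $Y_1\ge Y_2\ge Y_3$. The set of plans is closed under reversal. Replacing $F$ by the function in (F2) exchanges $\alpha$ with $\beta$ and $X_i$ with $Y_i$, and it preserves the median component. So we may assume that $X:=X_2\ge Y:=Y_2$. Put $X'=\min\{X,Y^2/\beta\}$.

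The plan $(T_2,T_1+v,T_3)$ has intermediate loads $X$ and $Y_3\le Y$. Its first and last parts satisfy the feasibility condition by~\eqref{eq:ends}. Its middle part must then fail, so $p_1>1/M(X,Y)$.

Next let $\{j,k\}=\{2,3\}$, and compare the plans $(T_1,T_j+v,T_k)$ and $(T_1+v,T_j,T_k)$. Their first intermediate loads are $X_1\le X$ and, by (F4), $Y_2Y_3/\beta\le Y^2/\beta$. Choose the plan for which this load is smaller. The load is then at most $X_1$ and at most $X'$. The second intermediate load is $Y_k\le Y$. Again the first and last parts satisfy the feasibility condition, so $p_j>1/M(X',Y)$.

Adding the three inequalities and using~\eqref{eq:three} gives $p_1+p_2+p_3>1$. This contradiction completes the proof.
\end{proof}

\section{Upper bound: from orderings to canonical paths}\label{sec:paths}

Fix a decomposition $T$ as in Lemma~\ref{lem:decomp}, and root it arbitrarily. Let $\topn(u)$ be the node of $T_u$ nearest the root. Fix a linear order $<$ on $V$ in which vertices with deeper top nodes come first. If $uw\in E$ and $w<u$, then
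\begin{equation}\label{eq:top}
\topn(w)\in T_u,
\end{equation}
because two intersecting subtrees of a rooted tree both contain the deeper of their top nodes.

\subsection{Interpolating between two independent sets}

Say that $u$ is \emph{blocked} in an independent set if that set contains a neighbor $w<u$ of $u$.

\begin{definition}
Let $I,J$ be independent sets and let $A\subseteq T$. The \emph{owner} $O_u$ of a vertex $u$ is $J$ if $\topn(u)\in A$, and $I$ otherwise. The other of the two sets is the \emph{non-owner} $O'_u$. The vertex $u$ is \emph{suppressed} if $T_u$ meets both $A$ and $T\setminus A$, and $u$ is blocked in $O'_u$ but not in $O_u$. Let
\[
S_{I,J}(A)=\{u\in V: u\in O_u\text{ and $u$ is not suppressed}\}.
\]
\end{definition}

\begin{lemma}\label{lem:hybrid}
The set $S_{I,J}(A)$ is independent. It equals $I$ for $A=\emptyset$ and $J$ for $A=T$. The sets $S_{I,J}(A)$ and $S_{I,J}(A+x)$ agree outside $B_x$.
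\end{lemma}

\begin{proof}
Suppose $S_{I,J}(A)$ contains adjacent vertices $w<u$. They must have different owners, so exactly one of their top nodes lies in $A$. By~\eqref{eq:top}, $T_u$ meets both $A$ and its complement. The vertex $w$ blocks $u$ in $O'_u$, while $u$ is not blocked in $O_u$ because it belongs to $O_u$. So $u$ is suppressed, a contradiction. The other statements hold because, given $I$ and $J$, the membership of $u$ depends only on $A\cap T_u$, and nothing is suppressed when $A=\emptyset$ or $A=T$.
\end{proof}

\subsection{The load of a pair}

Fix $I$ and $J$. For an edge $e=xy$ of $T$ with child $x$ and parent $y$, let $a_e$ count the vertices of $B_x\cap B_y$ that are blocked in $J$ but not in $I$. At most $a-a_e$ vertices of $B_x\cap B_y$ are blocked in $I$ but not in $J$. Using brackets for indicators, define
\begin{align}
d(A)&=\sum_{e=xy}\Bigl(a_e[x\in A,\,y\notin A]+(a-a_e)[x\notin A,\,y\in A]\Bigr)\notag\\
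&=\frac a2|\partial A|+\sum_{e=xy}\Bigl(a_e-\frac a2\Bigr)\bigl([x\in A]-[y\in A]\bigr).\label{eq:d}
\end{align}
At most $d(A)$ vertices are suppressed. Indeed, if a suppressed vertex $u$ has owner $I$, then $\topn(u)\notin A$ and $T_u$ meets $A$. Some edge $e$ of $T_u$ therefore has its parent outside $A$ and its child in $A$, and $u$ is counted by $a_e$. The case of owner $J$ is symmetric.

We now add node weights, using the chain rule as in the usual proof of Shearer's inequality. For an independent set $W$, let $q_u(W)$ be the probability that a sample from $\pi$ agrees with $W$ at $u$, given that it agrees with $W$ at all $w<u$. Thus $\prod_uq_u(W)=\pi(W)$. Define
\[
K_{I,J}(A)=Z\,(1+\lambda)^{d(A)}\prod_{u\in V}\frac{q_u(O_u)}{\lambda^{[u\in O_u]}}.
\]

\begin{lemma}\label{lem:isload}
The function $F=K_{I,J}^{1/\gamma}$ is a load function on $T$, and $F(\emptyset)=F(T)=1$.
\end{lemma}

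\begin{proof}
The factor belonging to $u$ depends only on whether $\topn(u)\in A$. Together with~\eqref{eq:d} and the identity $(1+\lambda)^a=8^\gamma$, this gives the required form. Also $K_{I,J}(\emptyset)=Z\pi(I)/\lambda^{|I|}=1$, and likewise for $A=T$.
\end{proof}

The next lemma takes the place of the injective encoding in a standard canonical path argument.

\begin{lemma}\label{lem:encode}
For every $A\subseteq T$ and every independent set $S$,
\[
\sum_{(I,J):\ S_{I,J}(A)=S}\frac{\pi(I)\pi(J)}{K_{I,J}(A)}\le\pi(S).
\]
\end{lemma}

\begin{proof}
We have $\pi(I)\pi(J)=\prod_uq_u(O_u)q_u(O'_u)$, and at most $d(A)$ vertices are suppressed. The left side is therefore at most $Z^{-1}\sum_{I,J}\prod_uf_u$, where
\[
f_u=q_u(O'_u)\;\frac{\lambda^{[u\in O_u]}}{(1+\lambda)^{[u\text{ is suppressed}]}}\;\bigl[S_{I,J}(A)\text{ and }S\text{ agree at }u\bigr].
\]
The factor $f_u$ depends only on the restrictions of $I$ and $J$ to $\{w:w\le u\}$. Whether $u$ is suppressed depends only on their restrictions to $\{w:w<u\}$.

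Fix the latter restrictions, and sum $f_u$ over the states of $u$ in $I$ and in $J$ that keep both sets independent. Summing over the state in the non-owner turns $q_u(O'_u)$ into $1$. If $u$ is not suppressed, its state in the owner must agree with $S$, so the sum is at most $\lambda^{[u\in S]}$. If $u$ is suppressed, the sum is zero when $u\in S$, and at most $(1+\lambda)/(1+\lambda)=1$ when $u\notin S$. In all cases it is at most $\lambda^{[u\in S]}$.

Summing out the vertices from last to first gives the bound $\lambda^{|S|}/Z=\pi(S)$.
\end{proof}

\subsection{Bounding the congestion}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each pair $(I,J)$, apply Lemma~\ref{lem:order} to the load function of Lemma~\ref{lem:isload}. Since $M(1,1)=2$ and $\|T\|\le3n$, we obtain an ordering with
\begin{equation}\label{eq:peak}
K_{I,J}(A)\le(12n)^\gamma\qquad\text{for every prefix }A.
\end{equation}
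For each step $(A,x)$ of this ordering, move from $S_{I,J}(A)$ to $S_{I,J}(A+x)$. First delete the surplus vertices one at a time, and then insert the missing ones. By Lemma~\ref{lem:hybrid} this gives a path of independent sets from $I$ to $J$, of length at most $\ell=3n(t+1)$. Erase any loops.

Consider a transition, in either direction, between $W$ and $W-u$. If it is used during step $(A,x)$, then for $A'=A$ or $A'=A+x$ we have $S_{I,J}(A')=W\cup R$ for some $R\subseteq B_x\setminus W$. As $u\in B_x\cap W$, the set $B_x\setminus W$ has at most $t$ elements. Fix the step and the choice of $A'$. By~\eqref{eq:peak} and Lemma~\ref{lem:encode}, the pairs in question have total weight
\[
\sum\pi(I)\pi(J)\le(12n)^\gamma\sum_{R\subseteq B_x\setminus W}\lambda^{|R|}\pi(W)\le(12n)^\gamma(1+\lambda)^t\pi(W).
\]
There are at most $4(3n)^7$ steps in $\cF(T)$, and two choices of $A'$ for each. By~\eqref{eq:Q}, Lemma~\ref{lem:sinclair} applies with
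\[
\rho=8\,(3n)^7\,(12n)^\gamma\,n\,(1+\lambda)^{t+1}.
\]
The theorem follows from $12^\gamma\le(1+\lambda)^{2t+2}$ and $\pi_{\min}\ge(1+\hat\lambda)^{-n}$.
\end{proof}

\section{Lower bound: binary trees glued at their leaves}\label{sec:lower}

The construction has integer parameters $k,s\ge1$ and an even integer parameter $D\ge10$. Put
\[
b=2^D,\qquad\Lambda=(1+\lambda)^k-1,\qquad\omega=(\Lambda/2)^{1/3},\qquad\eta=b^3/\omega .
\]
We assume that
\begin{equation}\label{eq:param}
k(s+1)\le t+1,\qquad s\le b,\qquad\omega\ge b^7.
\end{equation}
In particular $\eta\le b^{-4}$. We will prove the following.

\begin{lemma}\label{lem:lowerparam}
Assume~\eqref{eq:param}, and suppose that $\kappa=s(1-2/D)\log\omega-5sD$ is positive. Then for every sufficiently large $n$ there is a bipartite $n$-vertex graph of treewidth at most $t$ with $\tau(1/4)=\Omega(n^\kappa)$. The maximum degree and the implied constant do not depend on $n$.
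\end{lemma}

Appendix~\ref{app:param} deduces Theorem~\ref{thm:lower} by choosing $k$, $s$, and $D$. Below, a \emph{defect} of an independent set is an edge with both ends empty.

\subsection{A threshold in one block}

Let $\theta=(5b-2)/6=b/2+(b-1)/3$, which is an integer because $D$ is even.

\begin{definition}
A \emph{pattern} is an independent set in the complete binary tree of height $D$, together with a \emph{label} in $\{0,1\}$ on each of its $b$ leaves. Its \emph{count} $N$ is the number of leaves labeled $1$. Its \emph{output} is $1$ if $N>\theta$ and $0$ otherwise.

A leaf with state $\sigma$ (where $1$ means occupied) and label $r$ has \emph{penalty} $c(\sigma,r)$, where
\[
c(0,0)=c(1,1)=0,\qquad c(1,0)=1,\qquad c(0,1)=2.
\]
A pattern with $f$ defects and total penalty $g$ has \emph{cost} $f+g$ and \emph{weight} $\omega^{-f}\eta^g=\eta^{f+g}b^{-3f}$.
\end{definition}

\begin{lemma}\label{lem:cost}
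\begin{enumerate}
\item A pattern with root state $\sigma$ and output $r\ne\sigma$ has cost at least $c(\sigma,r)$. If it has no defect, its cost is at least $c(\sigma,r)+1$.
\item A pattern with count exactly $\theta$ has cost at least $D-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_i$ be the number of occupied nodes at depth $i$, and let $f_i$ be the number of defects between depths $i-1$ and $i$. Counting the edges between these depths gives $N_i=2^i-2N_{i-1}-f_i$. Let $g_{10}$ count the occupied leaves labeled $0$, and let $g_{01}$ count the empty leaves labeled $1$. Solving the recurrence, with $D$ even, gives
\begin{equation}\label{eq:count}
N=b\sigma-\sum_{i=1}^Df_i(-2)^{D-i}-g_{10}+g_{01}.
\end{equation}

If $\sigma=0$ and the cost is at most one, then $N\le b/2<\theta$. If $\sigma=1$ and the cost is zero, then $N=b>\theta$. Without defects, an output different from $\sigma$ needs $g_{01}>\theta$ when $\sigma=0$, and $g_{10}\ge b-\theta\ge2$ when $\sigma=1$. This proves the first statement.

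For the second, write $-1=1+(-2)$. Then~\eqref{eq:count} expresses $-N$, modulo $b$, as a sum of powers $(-2)^i$ with $i\ge0$, and the number of terms equals the cost. Also
\[
-\theta\equiv\frac{1-b}3\equiv\sum_{i=0}^{D-2}(-2)^i\pmod{2^{D-1}}.
\]
It suffices to show that a sum of such powers that is congruent to $\sum_{i<j}(-2)^i$ modulo $2^j$ has at least $j$ terms. We use induction on $j$, the case $j=0$ being trivial. For $j\ge1$, an odd number of the terms equal $1$. Replace pairs $1+1$ by $(-2)+4$ until only one such term is left. This changes neither the sum nor the number of terms. Delete the remaining $1$, divide by $-2$, and apply the statement for $j-1$.
\end{proof}

Let $w(\sigma,r)$ be the total weight of the patterns with root state $\sigma$ and output $r$. Let $w_*(\sigma)$ be the total weight of those with root state $\sigma$ and count $\theta$.

\begin{lemma}\label{lem:weights}
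We have $w(r,r)\le1+6b^{-3}$, and $w(\sigma,r)\le\frac14\eta^{c(\sigma,r)}$ for $\sigma\ne r$. Also $w_*(\sigma)\le2(3b\eta)^{D-1}$.
\end{lemma}

\begin{proof}
Fix the root state. A pattern is determined, from the top down, by its set of defects and its set of leaves with positive penalty. There are fewer than $3b$ edges and leaves in all, so at most $(3b)^i$ patterns have cost $i$. The sum of $\eta^{\text{cost}}$ over the patterns of cost at least $i$ is thus at most $2(3b\eta)^i$. This gives the first bound, and with Lemma~\ref{lem:cost} it gives the last.

For $\sigma\ne r$, put $c=c(\sigma,r)\in\{1,2\}$. A pattern with a defect has weight at most $b^{-3}\eta^{\text{cost}}$. By Lemma~\ref{lem:cost} and $\eta\le b^{-4}$,
\[
w(\sigma,r)\le2b^{-3}(3b\eta)^c+2(3b\eta)^{c+1}\le\frac{72}{b}\,\eta^c\le\frac14\eta^c.\qedhere
\]
\end{proof}

\subsection{A bottleneck with vertex-dependent fugacities}

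Let $\cB$ be the complete binary tree of height $Dh$, where $h\ge1$. Form a graph $H$ from $s$ copies of $\cB$, called \emph{layers}, by identifying corresponding leaves. We still call the identified vertices leaves; they have degree $s$. Give each vertex $v$ the fugacity $\omega^{\deg v}\phi_v$, where the \emph{correction} $\phi_v$ depends only on the height of $v$. Let $\nu$ be the resulting hardcore distribution. Every edge is either a defect or has exactly one occupied end, so
\begin{equation}\label{eq:nu}
\nu(\sigma)\ \propto\ \omega^{-\#\text{defects of }\sigma}\prod_{v\in\sigma}\phi_v.
\end{equation}

The nodes of $\cB$ at height $Dj$ are the \emph{checkpoints of level $j$}. An independent set of $H$ labels the checkpoints as follows. The label of a leaf is its state. A checkpoint of level $j\ge1$ has label $1$ exactly when more than $\theta$ of the $b$ checkpoints of level $j-1$ below it have label $1$. A leaf is \emph{pivotal} for a checkpoint if changing the label of that leaf alone would change the label of the checkpoint.

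Put $\delta=1/(10sb)$. We choose the corrections from the bottom up. At each height there is a \emph{target}, which may depend on the corrections below, and the correction may be any number within a factor $e^{\delta}$ of the target.

\begin{lemma}\label{lem:weighted}
There is a rule for setting the targets in $[e^{-0.4},e^{0.4}]$, with target $1$ at the leaves, such that for any corrections chosen in this way:
\begin{enumerate}
\item each of the two labels of the root has probability at least $2^{-s-2}$ under $\nu$;
\item each leaf is pivotal for the root with probability at most $2^s\,2^{-\kappa Dh}$ under $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The target is $1$ except at the heights $Dj$ with $j\ge1$. Write $\phi_j$ for the correction at height $Dj$.

Fix a checkpoint $x$ of level $j$, and consider the subgraph of $H$ formed by the copies of $x$ and of its descendants. Weight its independent sets by the right side of~\eqref{eq:nu}. Let $Z_j(\xi,r)$ be the total weight of those in which the $s$ copies of $x$ have states $\xi\in\{0,1\}^s$ and $x$ has label $r$. Write $\br=(r,\dots,r)$. For $j=0$ the copies coincide, so $Z_0(\bz,0)=1$, $Z_0(\bo,1)=\phi_0$, and the other values are zero. Put $Z_j=\max_rZ_j(\br,r)$ and $c(\xi,r)=\sum_ic(\xi_i,r)$. We maintain
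\begin{equation}\label{eq:inv}
Z_j(\br,r)\ge e^{-s\delta}Z_j,\qquad Z_j(\xi,r)\le\eta^{c(\xi,r)}Z_j\qquad\text{for all }\xi,r.
\end{equation}
This holds for $j=0$.

\medskip\noindent\emph{The inductive step.}
Let $\tilde Z_j(\xi,r)$ be $Z_j(\xi,r)$ with the corrections of the copies of $x$ left out. To compute it, sum over the labels of the $b$ checkpoints of level $j-1$ below $x$, and over the states of the top $D$ levels of each layer. Each layer then carries a pattern, and all these patterns have the same labels. The lower checkpoints contribute factors $Z_{j-1}(\cdot,\cdot)$, which we bound by~\eqref{eq:inv}. Fewer than $sb$ vertices lie strictly between the two levels of checkpoints, so their corrections contribute a factor between $e^{-0.1}$ and $e^{0.1}$. Dropping the requirement that the layers have the same labels gives
\begin{equation}\label{eq:rec}
\tilde Z_j(\xi,r)\le e^{0.1}Z_{j-1}^b\prod_{i=1}^sw(\xi_i,r).
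\end{equation}
By Lemma~\ref{lem:weights}, $w(r,r)^s\le(1+6b^{-3})^s\le e^{0.1}$. For a lower bound when $\xi=\br$, keep only the term in which every layer has the pattern of cost zero. By~\eqref{eq:inv} this term is at least $e^{-0.1}(e^{-s\delta}Z_{j-1})^b$. Hence
\[
e^{-0.2}Z_{j-1}^b\le\tilde Z_j(\br,r)\le e^{0.2}Z_{j-1}^b.
\]

Set the target at height $Dj$ to $\bigl(\tilde Z_j(\bz,0)/\tilde Z_j(\bo,1)\bigr)^{1/s}$, which lies in the stated interval. We have $Z_j(\xi,r)=\phi_j^{|\xi|}\tilde Z_j(\xi,r)$, where $|\xi|=\sum_i\xi_i$. So $Z_j(\bz,0)$ and $Z_j(\bo,1)$ are within a factor $e^{s\delta}$ of each other, which is the first part of~\eqref{eq:inv}. Moreover
\begin{equation}\label{eq:aux}
\phi_j^{|\xi|}\le e^{0.5},\qquad Z_{j-1}^b\le e^{0.2}Z_j.
\end{equation}
The second part of~\eqref{eq:inv} is trivial for $\xi=\br$. For $\xi\ne\br$, Lemma~\ref{lem:weights} bounds the product in~\eqref{eq:rec} by $\frac14e^{0.1}\eta^{c(\xi,r)}$. With~\eqref{eq:aux} this gives
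\[
Z_j(\xi,r)\le\tfrac14e^{0.9}\eta^{c(\xi,r)}Z_j\le\eta^{c(\xi,r)}Z_j.
\]

At the root, \eqref{eq:inv} shows that the total weight lies between $Z_h$ and $2^{s+1}Z_h$, and that each label has weight at least $Z_h/2$. This proves the first statement.

\medskip\noindent\emph{Pivotal leaves.}
Fix a leaf $z$, and let $x_j$ be its ancestor at height $Dj$. Let $P_j$ be the maximum over $\xi$ of the total weight of the independent sets, in the subgraph belonging to $x_j$, in which the copies of $x_j$ have states $\xi$ and $z$ is pivotal for $x_j$. Thus $P_0=Z_0$.

The leaf $z$ is pivotal for $x_j$ exactly when it is pivotal for $x_{j-1}$ and precisely $\theta$ of the other $b-1$ checkpoints of level $j-1$ below $x_j$ have label $1$. Repeat the summation leading to~\eqref{eq:rec}, bounding the contribution of $x_{j-1}$ by $P_{j-1}$. If we give $x_{j-1}$ the nominal label $0$, every layer carries a pattern of count $\theta$. The weight of this pattern includes a penalty factor for $x_{j-1}$ that is absent from our sum, and that factor is at least $\eta$. Therefore
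\[
P_j\le e^{0.5}e^{0.1}P_{j-1}Z_{j-1}^{b-1}\Bigl(\eta^{-1}\max_\sigma w_*(\sigma)\Bigr)^s.
\]
Lemma~\ref{lem:weights}, \eqref{eq:aux}, and $3b\eta\le b^5/\omega$ now give
\[
\frac{P_j}{Z_j}\le e^{0.8}\bigl(6b(3b\eta)^{D-2}\bigr)^s\,\frac{P_{j-1}}{Z_{j-1}}
\le\bigl(b^{5D}\omega^{2-D}\bigr)^s\,\frac{P_{j-1}}{Z_{j-1}}
=2^{-\kappa D}\,\frac{P_{j-1}}{Z_{j-1}}.
\]
The probability that $z$ is pivotal for the root is at most $2^sP_h/Z_h\le2^s2^{-\kappa Dh}$.
\end{proof}

\subsection{Passing to a single fugacity}

We simulate $\nu$ using only the fugacity $\lambda$, by the standard devices of duplicating vertices and attaching pendant vertices.

\begin{proof}[Proof of Lemma~\ref{lem:lowerparam}]
Choose an integer $d$ so large that $\delta'=\ln(1+\lambda(1+\lambda)^{-d})$ is at most $\delta/2$. A \emph{hub} is a vertex with $d$ private neighbors of degree one. After these neighbors are summed out, a hub behaves as a vertex of fugacity $e^{\delta'}-1$.

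We build a graph $G_h$ by replacing each vertex $v$ of $H$ with an independent set $C_v$, and joining $C_u$ completely to $C_v$ for each edge $uv$. An independent set of $G_h$ projects to the independent set of $H$ consisting of those $v$ for which it meets $C_v$.
\begin{itemize}
\item If $v$ is a leaf, $C_v$ consists of $m$ hubs, where $m$ is least with $e^{m\delta'}\ge1+\omega^s$. The projected fugacity of $v$ is $e^{m\delta'}-1$. It lies between $\omega^s$ and $(2e^{\delta'}-1)\omega^s\le e^\delta\omega^s$.
\item Otherwise $C_v$ consists of $k$ vertices, and we join $m_v$ additional hubs to all of $C_v$. The projected fugacity is $\Lambda e^{-m_v\delta'}$. The desired value is $\omega^{\deg v}$ times the target, with $\deg v\in\{2,3\}$, so it lies in $[\omega^2/2,\Lambda]$. We can come within a factor $e^\delta$ of it with $m_v$ bounded independently of $h$.
\end{itemize}
Choose the numbers $m_v$ from the bottom up, equal at equal heights. The projection of $\pi$ is then exactly a distribution $\nu$ covered by Lemma~\ref{lem:weighted}. The graph $G_h$ is bipartite, its maximum degree is bounded independently of $h$, and it has $O(2^{Dh})$ vertices.

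We next bound its treewidth. For each non-leaf node $x$ of $\cB$, make a bag $B_x$ from the sets $C_v$ of the $s$ copies $v$ of $x$. It has $ks$ vertices. For adjacent non-leaf nodes $x$ and $y$, connect $B_x$ to $B_y$ by a path of bags that handles one layer at a time: add the set belonging to $y$ in that layer, and then drop the set belonging to $x$. These bags have at most $k(s+1)\le t+1$ vertices. The non-pendant neighbors of any hub $q$ lie in a single bag $B_x$. Attach the bag $B_x+q$ to it, followed by a bag of size two for each pendant neighbor of $q$. This is a tree decomposition of width at most $t$.

Given a large $n$, take the largest $h$ for which the bound $O(2^{Dh})$ is at most $n$, and pad $G_h$ to $n$ vertices with isolated vertices. Then $2^{Dh}=\Omega(n)$. Let $\Omega_r$ be the set of states whose projection gives the root the label $r$. A step of the dynamics can change this label only if it selects a vertex of $C_z$ for a leaf $z$ that is currently pivotal. The selected vertex is independent of the current state, so Lemma~\ref{lem:weighted} gives
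\[
Q(\Omega_0,\Omega_1)\le2^s\,2^{-\kappa Dh},\qquad\pi(\Omega_0),\,\pi(\Omega_1)\ge2^{-s-2}.
\]
By Lemma~\ref{lem:bottleneck}, $\tau(1/4)\ge2^{-2s-4}\,2^{\kappa Dh}=\Omega(n^\kappa)$.
\end{proof}

\appendix

\section{Discussion and open questions}\label{app:disc}

\subsection{Further discussion of prior work}

Our results concern the leading term when $L$ is large, and we have not optimized the additive constant $10$. For small $L$, other methods can do much better. On trees the spectral gap has the optimal order $1/n$ for small fugacities, as shown by Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda~\cite{EHSV} and extended to all $\lambda<e^2$ by Chen, Yang, Yin, and Zhang~\cite{CYYZ}.

Marin's bound~\cite{Marin} is fixed-parameter tractable in pathwidth. Corollary~\ref{cor:main} shows that pathwidth cannot be replaced by treewidth in such a bound, even if the degree is also a parameter.

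\subsection{Open questions}

We do not know the second-order term of $\mu(t,\lambda)$ for fixed $\lambda$. Our bounds place it between $-O(t^{2/3})$ and $O(1)$. For fixed $t\ge3$ and $\lambda\to\infty$, they leave the coefficient of $\log\lambda$ between $t/3$ and $(t+1)/3$. We have also treated only the hardcore model. It would be interesting to find the corresponding constants for the other chains studied in~\cite{EF}.

\section{Derivation of the exponent in Theorem~\ref{thm:lower}}\label{app:param}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L$ is below an absolute constant, we can take $C$ so large that the claimed exponent is negative, and there is nothing to prove. So let $L$ be large, and set
\[
k=\lceil tL^{-1/3}\rceil,\qquad s=\Bigl\lfloor\frac{t+1}k\Bigr\rfloor-1,\qquad D=2\lceil L^{1/3}\rceil.
\]
Then $k(s+1)\le t+1$, and
\[
ks\ge t-2(k-1)\ge t(1-2L^{-1/3})>0,
\]
so $s\ge1$. Also $s\le t/k\le L^{1/3}\le b$. Since $k\log(1+\lambda)\ge L^{2/3}$, we have $\Lambda\ge(1+\lambda)^k/2$. Hence
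\[
\log\omega\ge\frac{k\log(1+\lambda)-2}3\ge\frac{L^{2/3}-2}3\ge7D.
\]
Thus~\eqref{eq:param} holds, and
\[
\kappa\ge\bigl(1-L^{-1/3}\bigr)\,\frac{L-2L^{2/3}-2L^{1/3}}3-5L^{1/3}D=\frac L3-O(L^{2/3}),
\]
with an absolute implied constant. Lemma~\ref{lem:lowerparam} completes the proof.
\end{proof}

\section{Deferred proof details}\label{app:details}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Start with a decomposition of width at most $t$, and contract edges until no bag is contained in an adjacent bag. The result has at most $n$ nodes. Replace each node of degree $d\ge1$ by a path of $d$ copies of its bag, each of which takes one of the original edges. This suffices when $a=t+1$.

When $t\le2$, treat a node $x$ with $|B_x|=t+1$ differently. Assign each edge $xy$ to a $t$-element subset of $B_x$ that contains $B_x\cap B_y$. There are at most three such subsets. For each subset used, attach to $x$ a path of bags equal to that subset, with one node for each assigned edge, and move the edges to these nodes. Adjacent bags now share at most $t$ vertices. In either case the maximum degree is at most three and there are at most $n+2(n-1)$ nodes.
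\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
The bound $M(x,y)\le\frac{10}9(x+y)$ follows from $x^{2/3}y^{1/3}\le(2x+y)/3$ and its mirror image. We record two more properties. For $x\ge y$, the second term in the definition of $M$ is at least the third. Writing $x/y=r^3\ge1$, we get
\[
\frac{M(x,y)}{\sqrt{xy}}=\max\Bigl\{r^{3/2}+r^{-3/2},\ \frac{4r^{1/2}+2r^{-1/2}}3\Bigr\}.
\]
Both expressions increase for $r\ge1$. Also $3(r^3+1)-(4r^2+2r)=(r-1)(3r^2-r-3)$ is positive when $r^3\ge2$. Hence:
\begin{itemize}
\item[(M1)] For fixed $xy$, the value $M(x,y)$ increases with $\max\{x/y,y/x\}$.
\item[(M2)] If $x/y\notin(1/2,2)$, then $M(x,y)=x+y$.
\end{itemize}

\medskip\noindent\emph{Proof of~\eqref{eq:two}.}
Scale so that $\alpha=1$, and put $g(x)=1/M(1,x)$. Then
\[
g(\beta)+g(1/\beta)\le\frac1{1+\beta}+\frac1{1+1/\beta}=1.
\]
Taking $(x_1,x_2,x_3)=(X,Y,1/\beta)$, it therefore suffices to prove that
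\[
g(x_1)+g(x_2)+g(x_3)\ge1\qquad\text{whenever }x_1x_2x_3=8.
\]
If no $x_i$ lies in $(1/2,2)$, then $g(x_i)=1/(1+x_i)$ by (M2). Clearing denominators turns the claim into $2+x_1+x_2+x_3\ge x_1x_2x_3$, which holds by the AM--GM inequality. If one $x_i$ lies in $(1/2,2)$ and another is at most $1/2$, these two already contribute at least $1/3+2/3$.

In the remaining case all $x_i$ exceed $1/2$. Let $\psi(x)=\frac13-\frac29\ln(x/2)$, so that $\sum_i\psi(x_i)=1$. We show that $g(x)\ge\psi(x)$ for $x\ge1/2$ by checking the three terms of $M(1,x)$ in turn.

The function $1/(1+x)-\psi(x)$ vanishes at $x=2$ and has derivative
\[
\frac{(2x-1)(x-2)}{9x(1+x)^2}.
\]
It is therefore nonnegative on $[1/2,\infty)$, which handles the first term.

For the other two, write $x=r^3$. For every $r_0>0$,
\[
\psi(r^3)=\psi(r_0^3)+\tfrac23\ln(r_0/r)\le\psi(r_0^3)+\tfrac23(r_0/r-1).
\]
With $r_0=1$ we have $\psi(1)<1/2$, so $\psi(r^3)\le(4-r)/(6r)$ and
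\[
\frac{2r^2+4r}3\,\psi(r^3)\le\frac{(r+2)(4-r)}9=1-\frac{(r-1)^2}9\le1.
\]
With $r_0=1.15$ we have $\psi(r_0^3)=0.39419\ldots$, so $\psi(r^3)\le0.767/r-0.272$ and
\[
(4r^2+2r)\,\psi(r^3)\le1.534+2.524\,r-1.088\,r^2\le1.534+\frac{2.524^2}{4.352}<2.998<3.
\]
This proves~\eqref{eq:two}.

\medskip\noindent\emph{Proof of~\eqref{eq:three}.}
Scale so that $\beta=1$, and write $\alpha=r^3$. Put $X_0=4r^2$, $Y_0=2r$, and $M_0=M(X_0,Y_0)$. Then $X_0Y_0=XY$ and $Y_0^2=X_0$.

We first check that $M_0\le3M(\alpha,1)$. If $X_0/Y_0\notin(1/2,2)$, then $M_0=4r^2+2r$ by (M2), and the claim follows from the definition of $M(r^3,1)$. Otherwise (M1) and $M(2,1)=3$ give
\[
M_0\le\frac3{\sqrt2}\sqrt{X_0Y_0}=6r^{3/2}\le3(r^3+1)\le3M(\alpha,1).
\]
So it suffices to show that the left side of~\eqref{eq:three} is at least $3/M_0$.

If $Y\ge Y_0$, then $1\le X/Y\le X_0/Y_0$. By (M1), $M(X',Y)\le M(X,Y)\le M_0$, and we are done. If $Y=yY_0$ with $y<1$, then $X=X_0/y$ and $X'\le y^2X_0$. Monotonicity and homogeneity give $M(X,Y)\le M_0/y$ and $M(X',Y)\le yM_0$. The left side is then at least $(y+2/y)/M_0$, and $y+2/y-3=(1-y)(2-y)/y\ge0$.
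\end{proof}

\end{document}
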